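# Instance-Optimal Private Geometric Median

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the geometric median of $n$ points in $\mathbb R^d$ can be computed under $(\varepsilon,\delta)$-differential privacy. The algorithms of Haghifam, Steinke, and Ullman and of Kumar, Liu, Tian, and Yang have excess loss about $\sqrt d/\varepsilon$ times the radius of a ball holding most of the data. We replace that radius by a *harmonic radius*, at the price of an extra term with no dependence on $d$. The harmonic radius is smaller by a factor of at least about $n\varepsilon/\sqrt d$ on every dataset, and by an unbounded factor on some.

We prove a matching local minimax lower bound around every dataset, both for the loss and for the distance to the median. In high dimension, the dimension-dependent term is tight up to a universal constant. The algorithm runs in nearly linear time. The a priori radius $R$ and the resolution $r$ enter its sample complexity only through a factor $2^{O(\log^*(R/r))}$, which does not multiply $\sqrt d$.

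## 1 Introduction

The *geometric median* (GM) of a dataset $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ is a point

$$\theta^\star\in\arg\min_{\theta\in\mathbb R^d}F(\theta;X),\qquad F(\theta;X)=\sum_{i=1}^n\|\theta-x_i\|.$$

It is a standard robust estimate of location. It is also a basic test of whether differentially private (DP) optimization can adapt to its input. Suppose we know only that the data lie in the ball of radius $R$ about the origin. Then private gradient descent has excess loss about $R\sqrt d/\varepsilon$ [BST14], however concentrated the data may be.

**Baseline for Private GM.** Let $\Delta_m(\theta)$ be the radius of the smallest ball about $\theta$ that holds at least $m$ data points, and write $\Delta_m=\Delta_m(\theta^\star)$. The main theorem of Haghifam, Steinke, and Ullman [HSU24] gives, at constant confidence, excess loss

$$O\Big(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}\,(\Delta_{0.8n}+r)\Big).\tag{1}$$

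Here $r$ is a resolution parameter, and the theorem needs $n\gtrsim\sqrt{d\log(R/r)}/\varepsilon$. Kumar, Liu, Tian, and Yang [KLTY25] reach the same accuracy, up to logarithmic factors, with a faster algorithm and a milder dependence on $R/r$.

The lower bound in [HSU24] shows that about $\sqrt d/\varepsilon$ points are needed for a $(1+\alpha)$-approximation when $\alpha$ is a small constant. It does not show that (1) is the right error for larger $n$, or for any particular dataset. So we ask: *what error does privacy force near a given dataset, and can one efficient algorithm attain it on all datasets at once?* We answer both questions up to a dimension-free polylogarithmic factor.

| Algorithm | Excess loss | Dependence of $n$ on $R/r$ | Run-time |
|---|---|---|---|
| [HSU24] | $\frac{\sqrt d}{\varepsilon}\Delta_{0.8n}$ | logarithmic | at least $n^2$ |
| [KLTY25] | $\frac{\sqrt d}{\varepsilon}\Delta_{0.9n}$ | $\log\log(R/r)$ | $nd+d/\alpha^2$ |
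| `HarmonicGM` (Section 3) | $\frac{\sqrt d}{\varepsilon}H+\frac1\varepsilon\omega_s\ \lesssim\ \big(\frac{d}{n\varepsilon^2}+\frac1\varepsilon\big)\Delta_{0.51n}$ | $2^{O(\log^*(R/r))}$ | $nd$ |
| Lower bound near every dataset (Section 4) | $\frac{\sqrt d}{\varepsilon}H+\frac1\varepsilon\omega_s$ | | |

*Table 1. The quantities $H$ and $\omega_s$ are from Definition 1.1, and $1+\alpha$ is the approximation ratio. The loss and run-time columns hide logarithmic factors and terms proportional to $r$.*

### 1.1 Contributions

Fix $\varepsilon\in(0,1]$, $\delta,\beta\in(0,1/2]$ and $0<r\le R$. For sufficiently large universal constants $C_1,C_2$, put

$$s=\frac{C_1}{\varepsilon}\,9^{\log^*(nR/r)}\log^2(n)\log\frac n{\beta\delta},\qquad k=\Big\lceil C_2\Big(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}+s\Big)\Big\rceil .\tag{2}$$

Thus $s$ is roughly $1/\varepsilon$ and $k$ is roughly $\sqrt d/\varepsilon$. **We assume $n\ge10k$ throughout.** The error is governed by two quantities.

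**Definition 1.1 (Central Region and Harmonic Radius).** The *central region* $T_j$ is the set of points at which $F(\cdot;X)$ has a subgradient of norm at most $j$. Its diameter is $\omega_j$. The *soft count* and the *harmonic radius* at $\theta$ are

$$N(\theta,\lambda)=\sum_{i=1}^n\frac{\lambda}{\max\{\lambda,\|\theta-x_i\|\}},\qquad h_k(\theta)=\sup\{\lambda>0:N(\theta,\lambda)\le k\},$$

with $\sup\emptyset=0$. We write $H=\sup_{z\in T_s}h_k(z)$.

If no data point is within $h_k(\theta)$ of $\theta$, then $h_k(\theta)$ equals $k/n$ times the harmonic mean of the distances $\|\theta-x_i\|$.

**A Nearly Linear-Time Algorithm.** Our algorithm returns a point within $\max\{h_k(z),r/n\}$ of some $z\in T_s$ (Theorem 3.1). Consequently

$$F(\hat\theta;X)-F(\theta^\star;X)\le3kH+s\,\omega_s+r,\qquad\|\hat\theta-\theta^\star\|\le H+\omega_s+r .$$

Every dataset has $H=O(k\Delta_{0.8n}/n)$ and $\omega_s=O(\Delta_{0.8n})$. So once $d$ exceeds a polylogarithmic threshold, we improve (1) by a factor of order $\min\{n/k,k/s\}$ even in the worst case. On other datasets the gain is arbitrarily large (Corollary 3.2).

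The output is also within $r$ of the exact median of a dataset that differs from $X$ in at most $6k$ entries. A guarantee of this kind appears in [HSU24] for an exponential-time pure-DP algorithm, with about $d\log(R/r)/\varepsilon$ entries.

**Recovering a Point from Noisy Distances.** Suppose the median has been located to within $\ell$. To remain in $T_s$, we can afford a quadratic regularizer of strength only about $s/\ell$. Releasing the regularized minimizer then takes Gaussian noise of norm about $\ell\sqrt d/(\varepsilon s)$, which can be far larger than $\ell$.

That noise is nevertheless small in each fixed direction. The release therefore determines the distance from the hidden minimizer to every data point, up to a small multiple of $\ell$. One Weiszfeld step with these approximate distances recovers the minimizer. This step is a weighted mean, and its privacy cost is about $\sqrt d/m$, where $m$ is the soft count at scale $\ell$.

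**Measuring Progress by Counts.** Halving the radius in each round can take $\log(R/r)$ rounds of equal privacy cost. We instead make the soft count drop by a constant factor in each round, jumping over the scales at which it stays flat. The costs $\sqrt d/m$ then form a geometric series dominated by its last term, $\sqrt d/k$.

**Lower Bound for Every Dataset.** For every $X$, every private algorithm incurs the errors above, up to a factor $O((\varepsilon s)^2)$ and the additive $r$, on some dataset within Hamming distance $9k$ of $X$ (Theorem 4.2). If $d\log(1/\delta)\ge(\varepsilon s)^2$, the terms involving $H$ are matched up to a universal constant.

### 1.2 Related Work

The closest works are [HSU24] and [KLTY25]. The gradient of $F$ is the spatial rank that underlies geometric quantiles [Cha96], and its norm is the score in the pure-DP mechanism of [RA19]. Local minimax and neighborhood notions of optimality under privacy are developed in [AD20, HLY21, MSU22]. Cohen et al. [CLM+16] compute non-private medians in nearly linear time. They observe that a smoothed version of $F$ has at most one poorly conditioned direction, which suggests why $\omega_s$ need not carry a factor $\sqrt d$.

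Several of our tools come from earlier work.

- Accumulating quadratic regularizers to obtain small gradients is due to [All18] and was used privately in [ABG+23]. Related localization schemes appear in [FKT20, ALD21].
- Our cluster finder is a variant of FriendlyCore [TCK+22], subsampled in the spirit of [KLTY25].
- Selecting a radius with the quasi-concave optimizer of [BNS13] is an idea of [NSV16]. Some dependence on $\log^*(R/r)$ is unavoidable already for $d=1$ [BNSV15].
- The reweighted mean is Weiszfeld's [Wei37]. Decoding a private sketch is also the theme of [CSS26]. Their decoder is public, whereas ours consults the data again.
- The lower bound uses fingerprinting [BUV14, DSS+15] together with the repetition argument of [SU16].

### 1.3 Notation

Norms are Euclidean, $\log$ is the natural logarithm, and $\mathcal B(a,\lambda)$ is a closed ball. The map $\Pi$ is the projection onto $\mathcal B(0,1)$. We write $F(\theta)$ when the dataset is clear, and $\mathrm{OPT}=F(\theta^\star)$. Neighboring datasets differ in one entry. The subgradients of $F$ at $\theta$ are exactly the sums

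$$\textstyle\sum_iu_i\quad\text{with}\quad\|u_i\|\le1\ \text{ and }\ \theta-x_i=\|\theta-x_i\|\,u_i.\tag{3}$$

Running times count real arithmetic operations and random draws. The algorithms use the parameters

$$J=\lceil11\log n\rceil,\quad s_0=\frac s{2J},\quad\varepsilon_0=\frac\varepsilon{8J},\quad\delta_0=\frac{\beta\delta}{20J},\quad r_0=\frac rn,\quad\kappa=2^{-14},$$

$$\Gamma=\sqrt{d+1}+\sqrt{2\log(1/\delta_0)},\qquad\varepsilon_m=\frac\varepsilon{100}\sqrt{\frac km},\qquad\delta_m=\frac\delta{100}\sqrt{\frac km}\quad(m>k).$$

## 2 Private Localization by Counts

This section describes one round of the algorithm. A round starts from a public state consisting of:

- a convex quadratic function $Q$;
- a center $c$ and a radius $\ell\in(r_0,R]$;
- an integer $m\in(k,n]$, which serves as an upper bound on $N(c,8\ell)$.

The proofs are in Appendix C. We use the following search routine twice.

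**Lemma 2.1.** Let $q_1\le\dots\le q_L$ be queries of sensitivity at most $2$, where $L\le\log_2(nR/r)+3$, and let $\tau$ be a public threshold. There is an $(\varepsilon_0,\delta_0)$-DP procedure `Search` that returns $i\in\{1,\dots,L+1\}$ such that, with probability at least $1-\delta_0$,

$$\big(i=L+1\ \text{ or }\ q_i\ge\tau-s_0/4\big)\quad\text{and}\quad\big(i=1\ \text{ or }\ q_{i-1}\le\tau+s_0/4\big).$$

Changing every query value by at most $\zeta$ changes the law of $i$ by at most $L\zeta$ in total variation.

### 2.1 Step 1: Private Detection of a Cluster

Shrinking the ball can fail to reduce the count when most of its points form one tight cluster. The first step looks for such a cluster.

> **Algorithm 1:** `Cluster`$(c,\ell,m)$
>
> 1. Take the first $m$ data points in $\mathcal B(c,8\ell)$, padding with blanks if there are fewer. Shuffle them uniformly to get $(y_i)_{i\in\mathbb Z_m}$. A blank is infinitely far from every entry, including itself.
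> 2. Let $b_1<\dots<b_L=\ell$ have successive ratios $2$, with $b_1\in(r_0/2,r_0]$. Draw $K=\lceil5000\log(2mL/\delta_0)\rceil$ independent uniform shifts $\pi_1,\dots,\pi_K\in\mathbb Z_m$.
> 3. For each radius $b$ in this grid, set
> $$f_i(b)=\tfrac1K\big|\{j:\|y_i-y_{i+\pi_j}\|\le b/4\}\big|,\quad w_i(b)=\max\{f_i(b)-0.6,\,0\},\quad Z(b)=\textstyle\sum_iw_i(b).$$
> 4. Run `Search` on $Z(b_1),\dots,Z(b_L)$ with threshold $0.1m$. If it returns $L+1$, output $\bot$. Otherwise let $b$ be the selected radius.
> 5. Let $\bar y=\sum_iw_i(b)y_i/Z(b)$, or $\bar y=0$ if $Z(b)=0$. Output $(c',b)$, where $c'\sim\mathcal N\big(\bar y,(b/(4\Gamma))^2I_d\big)$.

**Lemma 2.2.** `Cluster` is $(\varepsilon_0+\varepsilon_m,\,4\delta_0+\delta_m)$-DP. Suppose the multiset $Y$ of data points in $\mathcal B(c,8\ell)$ has size at most $m$. Then the following hold with probability at least $1-3\delta_0$.

1. If the output is $\bot$, every ball of radius $\ell/8$ holds fewer than $0.8m$ points of $Y$.
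2. If the output is $(c',b)$, then $\mathcal B(c',b)$ holds more than $m/2$ points of $Y$. Moreover, either $b\le r_0$ or every ball of radius $b/16$ holds fewer than $0.8m$ points of $Y$.

### 2.2 Step 2: Choosing the Next Scale

For an *anchor* $a\in\mathbb R^d$ and a scale $\lambda>0$, define

$$z_{a,\lambda}=\arg\min_\theta\Big\{F(\theta)+Q(\theta)+\frac{s_0}{2\lambda}\|\theta-a\|^2\Big\}.$$

If there is a cluster near $c$, we anchor there. We then lower $\lambda$ until it reaches the radius of the cluster or the minimizer separates from the cluster.

> **Algorithm 2:** `Anchor`$(Q,c,\ell,m)$
>
> 1. Run `Cluster`$(c,\ell,m)$. If it returns $\bot$, or a pair $(c',b)$ with $\|c'-c\|>3\ell$, output $(a,\lambda)=(c,\ell)$.
> 2. Otherwise set $a=c'$. For $\lambda=b,2b,4b,\dots,2\ell$, let $q(\lambda)=-s_0\|z_{a,\lambda}-a\|/\lambda$.
> 3. Run `Search` on these values with threshold $-3s_0/4$. If it returns $i$, output $(a,\lambda)=(c',2^{i-1}b)$.

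The output always satisfies $\|a-c\|\le3\ell$ and $r_0/2<\lambda\le4\ell$.

**Lemma 2.3.** `Anchor` is $(2\varepsilon_0+\varepsilon_m,\,5\delta_0+\delta_m)$-DP. Suppose that $F+Q$ has a minimizer in $\mathcal B(c,\ell)$ and that $0.8m\le N(c,8\ell)\le m$. Then, with probability at least $1-4\delta_0$:

1. $\|z_{a,\lambda}-a\|\le\lambda$;
2. $N(a,\lambda)\ge m/10$;
3. either $\lambda\le4r_0$, or $\mathcal B(z_{a,\lambda},\lambda/64)$ holds at most $0.8m$ data points.

### 2.3 Step 3: Private Decoding

It remains to release $z_{a,\lambda}$ with error much smaller than $\lambda$. The next lemma shows that approximate distances to the data suffice.

**Lemma 2.4.** Suppose $\sum_i\|\cdot-p_i\|$ has a subgradient of norm at most $s$ at $v$. Let $D_i>0$ satisfy $\big|D_i-\|p_i-v\|\big|\le\kappa$ for all $i$. Then $U=\sum_ip_i/D_i$ and $W=\sum_i1/D_i$ satisfy
$$\|U-Wv\|\le s+\kappa W.$$

> **Algorithm 3:** `Decode`$(Q,a,\lambda,m)$
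>
> 1. Let $p_i=(x_i-a)/\lambda$ and $v=\Pi\big((z_{a,\lambda}-a)/\lambda\big)$.
> 2. Release $(\tilde v,\tilde t)=(v,\|v\|^2)+\mathcal N(0,\sigma_1^2I_{d+1})$, where $\sigma_1=\kappa^2/\big(5\sqrt{2\log(2n/\delta_0)}\big)$.
> 3. Let $E_i=\|p_i\|^2-2\langle p_i,\tilde v\rangle+\tilde t$ and $D_i=\max\big\{\sqrt{\max\{E_i,0\}},\ \kappa,\ \|p_i\|-1\big\}$.
> 4. Release $(\tilde U,\tilde W)=\sum_i(p_i,1)/D_i+\mathcal N(0,\sigma_2^2I_{d+1})$, where $\sigma_2=\kappa m/(30\Gamma)$.
> 5. Output $a+\lambda\,\Pi(\tilde U/\tilde W)$.

**Lemma 2.5.** `Decode` is $(\varepsilon_0+\varepsilon_m,\,\delta_0+\delta_m)$-DP. Suppose that $z_{a,\lambda}\in T_s\cap\mathcal B(a,\lambda)$ and $N(a,\lambda)\ge m/10$. Then, with probability at least $1-2\delta_0$, the output is within $\lambda/2048$ of $z_{a,\lambda}$.

## 3 Instance-Optimal Algorithm for Geometric Median

The full algorithm repeats these steps until the count reaches $k$ or the radius reaches $r_0$.

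> **Algorithm 4:** `HarmonicGM`
>
> 1. Set $Q=0$, $c=0$, $\ell=R$, $m=n$.
> 2. While $m>k$ and $\ell>r_0$:
>    - If $N(c,8\ell)+\mathrm{Lap}(1/\varepsilon_0)>0.85m$:
>      - $(a,\lambda)\leftarrow$ `Anchor`$(Q,c,\ell,m)$;
>      - $c\leftarrow$ `Decode`$(Q,a,\lambda,m)$;
>      - $\ell\leftarrow\lambda/2048$ and $Q\leftarrow Q+\frac{s_0}{2\lambda}\|\cdot-a\|^2$.
>    - In either case, $m\leftarrow\lceil0.9m\rceil$.
> 3. Output $\hat\theta=c$.

**Theorem 3.1.** Let $s,k$ be as in (2), and let $n\ge10k$. Algorithm 4 has an $(\varepsilon,\delta)$-DP implementation on $\mathcal B(0,R)^n$ that runs in time $nd\cdot\mathrm{polylog}\big(nR/(r\beta\delta)\big)$. For every dataset, with probability at least $1-\beta$, there is a point $z\in T_s$ with
$$\|\hat\theta-z\|\le\max\{h_k(z),\,r/n\}.$$
On this event:

1. $F(\hat\theta)-\mathrm{OPT}\le3kH+s\,\omega_s+r$.
2. $\|\hat\theta-\theta^\star\|\le H+\omega_s+r$.
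3. $\hat\theta$ is within $r$ of a point of $T_{3k}$. That point is an exact geometric median of a dataset differing from $X$ in at most $6k$ entries.

The following corollary evaluates these bounds in three settings. Both results are proved in Appendix D.

**Corollary 3.2.** On the event of Theorem 3.1, the following hold.

1. *(Arbitrary data.)* For every $\gamma\in[\frac12+\frac sn,1]$,
$$F(\hat\theta)-\mathrm{OPT}\le O\Big(\frac{k^2/n+s}{2\gamma-1}\Big)\Delta_{\gamma n}+r.$$
In particular, $F(\hat\theta)\le\big(1+O(k^2/n^2+s/n)\big)\mathrm{OPT}+r$.

2. *(Data not concentrated along a line.)* For a unit vector $v$, let $\psi_i(v)$ be its angle with $x_i-\theta^\star$. Suppose that for some $\nu\ge4s/n$ and all $v$,
$$\sum_{i:\ 0<\|x_i-\theta^\star\|\le\Delta_{0.8n}}\sin^2\psi_i(v)\ge\nu n.$$
Then
$$F(\hat\theta)-\mathrm{OPT}\le O\Big(\frac{k^2+s^2/\nu}n\Big)\Delta_{0.8n}+r,\qquad\|\hat\theta-\theta^\star\|\le O\Big(\frac{k+s/\nu}n\Big)\Delta_{0.8n}+r.$$

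3. *(A small central cluster.)* Suppose that $m>k$ of the points lie in $\mathcal B(o,\varrho)$, and that $o$ is a geometric median of the other points. Then
$$F(\hat\theta)-\mathrm{OPT}\le O(k^2/m+s)\,\varrho+r,\qquad\|\hat\theta-\theta^\star\|\le O(\varrho)+r.$$

In the third setting, $\varrho$ can be arbitrarily small while $\Delta_{0.8n}$ and $\mathrm{OPT}/n$ are of order $R$. So no guarantee stated as a multiple of those two quantities implies Theorem 3.1.

**Remark 3.3.** For very small $d$, the term $s\,\omega_s$ may exceed (1) by a polylogarithmic factor. When the hypotheses of both theorems hold, one can have the better of the two loss bounds, at the running time of [HSU24].

Split the privacy budget in three. Compute $\hat\theta$ and the output $\theta'$ of their algorithm; both lie within $O(\Delta_{0.8n}+r)$ of $\theta^\star$. The ratio $(F(\hat\theta)-F(\theta'))/\|\hat\theta-\theta'\|$ has sensitivity $2$. Add Gaussian noise to it, which at constant confidence has magnitude at most $t=O(\sqrt{\log(1/\delta)}/\varepsilon)$. Return $\theta'$ if the noisy ratio exceeds $t$, and $\hat\theta$ otherwise. The returned point has loss at most $\min\{F(\hat\theta),\,F(\theta')+2t\|\hat\theta-\theta'\|\}$.

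## 4 Lower Bound for Every Dataset

A constant algorithm has zero error on one dataset. A meaningful benchmark must therefore require accuracy on a neighborhood.

**Definition 4.1 (Local Minimax Risk).** For $X\in\mathcal B(0,R)^n$, let $\mathcal U(X)$ consist of the datasets in $\mathcal B(0,3R)^n$ that differ from $X$ in at most $9k$ entries. Let $\mathcal R_{\rm loss}(X)$ be the infimum of all $\eta$ for which some $(\varepsilon,\delta)$-DP algorithm on $\mathcal B(0,3R)^n$ has excess loss at most $\eta$, with probability at least $0.999$, on each dataset in $\mathcal U(X)$. The algorithm may depend on $X$. Define $\mathcal R_{\rm dist}(X)$ in the same way, using the distance to the set of geometric medians.

**Theorem 4.2.** Let $n\ge10k$ and $\delta\le n^{-2}$. Every $X\in\mathcal B(0,R)^n$ satisfies

$$\mathcal R_{\rm loss}(X)=\Omega\Big(\frac{kH+s\,\omega_s}{(\varepsilon s)^2}\Big),\qquad\mathcal R_{\rm dist}(X)=\Omega\Big(\frac{H+\omega_s}{\varepsilon s}\Big).$$

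If $d\log(1/\delta)\ge(\varepsilon s)^2$, then also $\mathcal R_{\rm loss}(X)=\Omega(kH)$ and $\mathcal R_{\rm dist}(X)=\Omega(H)$. All implied constants are universal.

The factor $\varepsilon s$ is $2^{O(\log^*(nR/r))}\,\mathrm{polylog}(n/(\beta\delta))$ and does not depend on $d$. In high dimension, and apart from the additive $r$, the loss in Theorem 3.1 is within a constant factor of the benchmark whenever $s\,\omega_s=O(kH)$. The proof is in Appendix E.

## 5 Conclusion and Limitations

The cost of privacy for the geometric median is described, dataset by dataset, by the harmonic radius and the diameter of the central region. Only the first is multiplied by $\sqrt d$.

Our bounds on the second term differ by a factor $O((\varepsilon s)^2)$, and we do not know whether this gap can be closed. Optimality is relative to neighborhoods of radius $9k$. The algorithm satisfies approximate DP, whereas [HSU24] also have concentrated-DP and pure-DP algorithms. Finally, our constants are large and were chosen to keep the proofs short.

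## A Preliminaries

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all neighbors $X,X'$. We use the following standard facts; see [DR14] for those on privacy.

- Both parameters add under adaptive composition.
- For datasets differing in $g$ entries, the DP inequality holds with parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$.
- Adding $\mathrm{Lap}(1/\varepsilon)$ to a query of sensitivity $1$ is $(\varepsilon,0)$-DP.
- For $\varepsilon<1$, two Gaussians with covariance $\sigma^2I$ satisfy the $(\varepsilon,\delta)$-DP inequality if their means are within $\sigma\varepsilon/\sqrt{2\log(1.25/\delta)}$.
- A standard Gaussian vector of dimension at most $d+1$ has norm at most $\Gamma$ with probability at least $1-\delta_0$.

We also use two published algorithms.

**Fact A.1** ([BNS13]; see [NSV16, Theorem 4.3]). Let $S(1),\dots,S(L')$ be scores of sensitivity $1$. Let $p=C\,9^{\log^*L'}\log(1/\delta_0)/\varepsilon_0$ for a suitable universal constant $C$. There is an $(\varepsilon_0,\delta_0)$-DP algorithm that reads the data only through the scores and runs in time $\mathrm{poly}(L')$. If $S$ is quasi-concave and $\max_iS(i)\ge p$, it returns an index of score at least $p/2$ with probability at least $1-\delta_0$.

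**Fact A.2** ([CLM+16, Theorem 1 and Appendix F]). Given $n$ points in $\mathbb R^d$ with nonnegative weights, a $(1+\eta)$-approximate minimizer of the weighted sum of distances can be found with constant probability in time $O(nd\log^3(n/\eta))$.

We take $C_1\ge10^4$ and $C_2\ge30/\kappa$. Then $n\ge10k$ implies $n\ge10^6$, and $s\le\kappa k/30$. The remaining requirements on the constants are collected in the next lemma.

**Lemma A.3.** For any prescribed constant $C'$, sufficiently large $C_1,C_2$ ensure the following.

1. $s_0\varepsilon_0\ge C'\,9^{\log^*(nR/r)}\log(n/\delta_0)$.
2. For $m>k$, two Gaussians with covariance $\sigma^2I$ whose means are within $180\Gamma\sigma/(\kappa^2m)$ satisfy the $(\varepsilon_m,\delta_m)$-DP inequality.

*Proof.* Item 1 follows from $s_0\varepsilon_0=\varepsilon s/(16J^2)$ and (2). For item 2, we have $\log(1.25/\delta_m)=O((m/k)\log(1/\delta))$ and $\Gamma\sqrt{\log(1/\delta)}=O(\varepsilon k/C_2)$. Hence, for $C_2$ large,
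$$\frac{180\Gamma}{\kappa^2m}\sqrt{2\log(1.25/\delta_m)}=O\Big(\frac{\varepsilon}{C_2}\sqrt{\frac km}\Big)\le\varepsilon_m.\qquad\square$$

## B Technical Lemmas

For nonzero vectors $x,y$, the triangle inequality gives
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{4}$$
For $z\in T_j$ and any $\theta$, convexity gives
$$F(z)-F(\theta)\le j\|z-\theta\|.\tag{5}$$

**Lemma B.1.**

1. If $k<m\le n$, then $h_k(\theta)\le\frac km\Delta_m(\theta)$.
2. If $z\in T_s$, then $\mathcal B(z,h_k(z))\subseteq T_{3k}$.
3. If $X\in\mathcal B(0,R)^n$, then $T_{3k}\subseteq\mathcal B(0,2R)$.

*Proof.* (1) If $\lambda>\frac km\Delta_m(\theta)$, then at least $m$ points each contribute more than $k/m$ to $N(\theta,\lambda)$.

(2) Let $h=h_k(z)$. We may assume $h>0$, and then $N(z,h)\le k$ by continuity. Let $\|\theta-z\|\le h$. Take vectors $u_i$ at $z$ as in (3) with $\|\sum_iu_i\|\le s$, and any vectors $u_i'$ at $\theta$ as in (3). If $\|z-x_i\|>h$, then (4) gives $\|u_i-u_i'\|\le2h/\|z-x_i\|$. Otherwise $\|u_i-u_i'\|\le2$. Thus $\|\sum_iu_i'\|\le s+2N(z,h)\le3k$.

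(3) If $\|z\|>2R$, each $u_i$ at $z$ has inner product at least $(\|z\|-R)/(\|z\|+R)>1/3$ with $z/\|z\|$. So the gradient has norm greater than $n/3>3k$. $\square$

**Lemma B.2.** Let $G=F+Q$, with $Q$ convex and public. Let $z_\mu$ minimize $G+\frac\mu2\|\cdot-a\|^2$, and put $t_\mu=\|z_\mu-a\|$.

1. As $\mu$ increases, $t_\mu$ does not increase and $\mu t_\mu$ does not decrease.
2. $t_\mu\le\|z-a\|$ for every minimizer $z$ of $G$.
3. $z_\mu$ has sensitivity at most $2/\mu$.

*Proof.* (1) Let $\mu<\mu'$, and abbreviate $t=t_\mu$ and $t'=t_{\mu'}$. We have $-\mu(z_\mu-a)\in\partial G(z_\mu)$, and likewise for $\mu'$. Monotonicity of $\partial G$ and Cauchy–Schwarz give $\mu t^2+\mu't'^2\le(\mu+\mu')tt'$. Equivalently, $(\mu t-\mu't')(t-t')\le0$. If $t<t'$, both factors would be negative, so $t\ge t'$. Then $\mu t\le\mu't'$ follows whether or not $t=t'$.

(2) Compare the regularized objective at $z_\mu$ and at $z$, and use $G(z)\le G(z_\mu)$.

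(3) The objectives for two neighbors are $\mu$-strongly convex, and their difference is $2$-Lipschitz. Adding the two strong convexity inequalities gives $\mu\|z_\mu-z_\mu'\|^2\le2\|z_\mu-z_\mu'\|$. $\square$

**Lemma B.3.** Let $u_1,\dots,u_{n'}$ have norm at most $1$ and sum $g$. For every integer $M\le n'$, some $M$ of them can be deleted so that the rest sum to a vector of norm at most $\|g\|+\sqrt M$.

Consequently, if $z\in T_j$ and $M\le n$, then overwriting a suitable set of $M$ entries of $X$ by $z$ gives a dataset $X'$ with
$$F(\theta;X')-F(z;X')\ge(M-\sqrt M-j)\,\|\theta-z\|\quad\text{for all }\theta.$$
In particular, $z$ is a geometric median of $X'$ if $M\ge2j\ge4$.

*Proof.* The sum over a uniformly random $M$-subset has mean $(M/n')g$. Its total variance is at most $M$, since sampling without replacement has no more variance than sampling with replacement. So some subset has sum within $\sqrt M$ of the mean, and its complement has sum within $\sqrt M$ of $(1-M/n')g$.

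For the second claim, apply this to the vectors (3) at $z$. Use the subgradient inequality for the retained points. The new points contribute $M\|\theta-z\|$. $\square$

## C Proofs for Section 2

**Proof of Lemma 2.1.** Draw $\xi$ uniformly from $[0,1)$, and let $\bar q_i=\lfloor q_i-\tau+\xi\rfloor$. Put $\bar q_0=-\infty$ and $\bar q_{L+1}=+\infty$. For fixed $\xi$, the values $\bar q_1,\dots,\bar q_L$ are nondecreasing and have sensitivity at most $2$. Apply Fact A.1 to
$$S(i)=p+\tfrac12\min\{0,\ \bar q_i,\ -\bar q_{i-1}\},\qquad1\le i\le L+1.$$

This score has sensitivity $1$. It is quasi-concave, being a minimum of monotone sequences. It equals $p$ at the first $i$ with $\bar q_i\ge0$.

A score of at least $p/2$ means $\bar q_i\ge-p$ and $\bar q_{i-1}\le p$. Since $p+1\le s_0/4$ by Lemma A.3, the accuracy claim follows. Finally, moving $q_i$ by at most $\zeta$ changes $\bar q_i$ with probability at most $\zeta$, and a union bound gives the last claim. $\square$

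**Proof of Lemma 2.2.** Call the shifts *accurate* for a list if, for all $i$ and $b$, the value $f_i(b)$ is within $0.01$ of the fraction of entries at distance at most $b/4$ from $y_i$. By Hoeffding's inequality and a union bound, this holds with probability at least $1-\delta_0$. With accurate shifts, an entry of positive weight has more than $0.59m$ entries within distance $b/4$. Note also that $s_0/4\le0.01m$.

*Privacy.* For neighboring datasets, the padded multisets in line 1 differ in at most one element. We can therefore couple the shuffles so that the lists $y,y'$ agree outside one position $i_0$. Fix shifts that are accurate for both lists; this costs $2\delta_0$.

Each shift pairs at most one index $i\ne i_0$ with the partner $i_0$. Hence, for each $b$,
$$\sum_{i\ne i_0}|w_i-w_i'|\le1,\qquad0\le w_{i_0},w_{i_0}'\le0.4.\tag{6}$$
Thus $Z(b)$ has sensitivity at most $2$, and it is nondecreasing in $b$. So line 4 is $(\varepsilon_0,\delta_0)$-DP.

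Except with probability $\delta_0$, any radius selected on input $y$ has $Z(b)\ge0.09m$. Fix such a $b$; then $Z'(b)>0$ as well. Consider two entries of positive weight, each taken from either list. Their sets of nearby positions overlap in more than $0.18m>1$ places, so they share a position other than $i_0$. The two entries are therefore within $b/2$ of each other. In particular, all such entries are within $b/2$ of $\bar y'$. By (6),
$$Z\,\|\bar y-\bar y'\|=\Big\|\sum_iw_i(y_i-\bar y')-\sum_iw_i'(y_i'-\bar y')\Big\|\le1.8\cdot\frac b2\le b.$$
So $\|\bar y-\bar y'\|\le12b/m$, which is $48\Gamma/m$ times the standard deviation in line 5. By Lemma A.3, that line costs $(\varepsilon_m,\delta_m)$. Adding the costs proves the privacy claim.

*Accuracy.* Suppose the shifts are accurate, `Search` succeeds, and $\|c'-\bar y\|\le b/4$. These events fail with total probability at most $3\delta_0$. The non-blank entries are exactly the points of $Y$.

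If some ball of radius $b/8$ holds at least $0.8m$ entries, each of them has weight at least $0.19$. Then $Z(b)\ge0.152m>0.11m$. On the other hand, the output $\bot$ implies $Z(\ell)\le0.11m$, and an output $b>b_1$ implies $Z(b/2)\le0.11m$. This proves both statements about small balls.

If the output is $(c',b)$, then $Z(b)>0$, so some $y_i$ has positive weight. As above, $\|y_i-\bar y\|\le b/2$. The more than $0.59m$ entries within $b/4$ of $y_i$ thus lie in $\mathcal B(c',b)$. $\square$

**Proof of Lemma 2.3.** By Lemma B.2 with $\mu=s_0/\lambda$, the query $q(\lambda)$ is nondecreasing in $\lambda$ and has sensitivity at most $2$. Privacy follows by composition.

The ball $\mathcal B(c,8\ell)$ holds at most $N(c,8\ell)\le m$ points, so Lemma 2.2 applies. Assume that its conclusions hold and that `Search` succeeds. Write $z^+=z_{a,\lambda}$ and $\mathcal B^+=\mathcal B(z^+,\lambda/64)$.

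*Items 1 and 2.* If the algorithm stops in line 1, Lemma B.2(2) gives $\|z^+-c\|\le\ell$. Also $N(c,\ell)\ge N(c,8\ell)/8\ge m/10$.

Otherwise $\lambda\ge b$, so $N(a,\lambda)>m/2$. If $\lambda\le2\ell$, then `Search` guarantees $q(\lambda)\ge-s_0$, which is item 1. If $\lambda=4\ell$, item 1 follows from Lemma B.2(2), because $F+Q$ has a minimizer within $4\ell$ of $a$.

*Item 3.* By item 1, $\|z^+-c\|\le7\ell$, so $\mathcal B^+\subseteq\mathcal B(c,8\ell)$. All data points in $\mathcal B^+$ thus belong to $Y$. In particular, $\mathcal B^+$ holds fewer than $m/2$ points whenever it is disjoint from $\mathcal B(c',b)$. There are four cases.

- `Cluster` returned $\bot$. Then $\mathcal B^+$ has radius $\ell/64$, and Lemma 2.2(1) applies.
- $\|c'-c\|>3\ell$. Then $\mathcal B^+\subseteq\mathcal B(c,2\ell)$, which is disjoint from $\mathcal B(c',b)$ because $b\le\ell$.
- Line 3 returned $\lambda\le4b$. If $b\le r_0$, then $\lambda\le4r_0$. Otherwise Lemma 2.2(2) applies, since $\lambda/64\le b/16$.
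- Line 3 returned $\lambda\ge8b$. Then $q(\lambda/2)\le-s_0/2$. With Lemma B.2(1), this gives
$$\|z^+-a\|\ge\|z_{a,\lambda/2}-a\|\ge\lambda/4>b+\lambda/64.$$
So $\mathcal B^+$ is disjoint from $\mathcal B(c',b)$. $\square$

**Proof of Lemma 2.4.** Let $\rho_i=\|p_i-v\|$. By (3), we can write $v-p_i=\rho_iu_i$ with $\|u_i\|\le1$ and $\|\sum_iu_i\|\le s$. Then
$$Wv-U=\sum_i\frac{\rho_i}{D_i}u_i=\sum_iu_i+\sum_i\frac{\rho_i-D_i}{D_i}u_i,$$
which has norm at most $s+\kappa W$. $\square$

**Proof of Lemma 2.5.** *Privacy.* By Lemma B.2(3), $v$ has sensitivity at most $2/s_0$. Since $\|v\|\le1$, the pair $(v,\|v\|^2)$ has sensitivity at most $5/s_0$. Lemma A.3(1) gives
$$\sigma_1\ge\frac5{s_0}\cdot\frac{\sqrt{2\log(1.25/\delta_0)}}{\varepsilon_0},\tag{7}$$
so line 2 is $(\varepsilon_0,\delta_0)$-DP.

Given this release, $D_i$ depends on the data only through $x_i$. Moreover $\|(p_i,1)\|/D_i\le(D_i+2)/D_i\le3/\kappa$. The sum in line 4 therefore has sensitivity at most $6/\kappa=180\Gamma\sigma_2/(\kappa^2m)$, and Lemma A.3(2) applies.

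*The distances.* The projection in line 1 has no effect, by hypothesis. Let $\rho_i=\|p_i-v\|$. Then $E_i-\rho_i^2$ is a centered Gaussian with standard deviation
$$\sigma_1\sqrt{4\|p_i\|^2+1}\le\sigma_1(2\rho_i+3).$$
Put $\hat\rho_i=\sqrt{\max\{E_i,0\}}$. With probability at least $1-\delta_0$, every $i$ satisfies
$$|\hat\rho_i^2-\rho_i^2|\le|E_i-\rho_i^2|\le\kappa^2(2\rho_i+3)/5.$$
This forces $|\hat\rho_i-\rho_i|\le\kappa$, since otherwise
$$|\hat\rho_i^2-\rho_i^2|>\kappa\max\{\rho_i,\kappa\}\ge\kappa^2(2\rho_i+3)/5.$$
The other two terms in the definition of $D_i$ are at most $\rho_i+\kappa$. Hence $|D_i-\rho_i|\le\kappa$.

*The weighted mean.* Since $D_i\le\|p_i\|+2\le3\max\{1,\|p_i\|\}$, we have $W\ge N(a,\lambda)/3\ge m/30$. Thus $s\le\kappa W$, and Lemma 2.4 gives $\|U-Wv\|\le2\kappa W$.

With probability at least $1-\delta_0$, the noise in line 4 has norm at most $\kappa m/30\le\kappa W$. Then $\|\tilde U-\tilde Wv\|\le4\kappa W$ and $\tilde W\ge W/2$. Therefore $\|\tilde U/\tilde W-v\|\le8\kappa=1/2048$. The final projection does not increase the distance to $v$. $\square$

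## D Proofs for Section 3

**Proof of Theorem 3.1.** We first analyze the algorithm with exact minimizers $z_{a,\lambda}$, and then approximate them. Each round multiplies $m$ by at most $0.91$, so there are at most $J$ rounds.

**Part 1: Privacy.** By Lemmas 2.3 and 2.5, a round with count $m$, including its Laplace test, is $(4\varepsilon_0+2\varepsilon_m,\ 6\delta_0+2\delta_m)$-DP. The sequence of counts is fixed in advance, and its terms with $m>k$ satisfy
$$\sum_m\sqrt{k/m}\le\sum_{i\ge0}0.91^{i/2}\le22.$$
The total cost is at most $(0.5\varepsilon+0.44\varepsilon,\ 0.15\delta+0.44\delta)$. So the exact algorithm is $(\varepsilon,0.6\delta)$-DP.

**Part 2: The invariants.** We show that, outside an event of probability $7j\delta_0$, the following hold after $j$ rounds.

- (I1) $F+Q$ has a minimizer in $\mathcal B(c,\ell)$.
- (I2) $\|\nabla Q\|\le2js_0$ on $\mathcal B(c,8\ell)$.
- (I3) $N(c,8\ell)\le m$ or $\ell\le r_0$.

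They hold for $j=0$, since $\theta^\star$ lies in the convex hull of the data.

Consider round $j+1\le J$. It starts with $\ell>r_0$, and hence with $N(c,8\ell)\le m$. Except with probability $\delta_0$, the Laplace noise has magnitude at most $\log(1/\delta_0)/\varepsilon_0\le0.05m$. If the noisy count is at most $0.85m$, then $N(c,8\ell)\le0.9m$ and the invariants persist.

Otherwise $N(c,8\ell)\ge0.8m$, and we may assume the conclusions of Lemma 2.3. Mark updated values with $+$, and put $z^+=z_{a,\lambda}$ and $\mathcal B^+=\mathcal B(z^+,\lambda/64)$. Then
$$\mathcal B^+\subseteq\mathcal B(c,8\ell)\cap\mathcal B(a,2\lambda).$$
So $\|\nabla Q^+\|\le2(j+1)s_0\le s$ on $\mathcal B^+$. Since $-\nabla Q^+(z^+)\in\partial F(z^+)$, we get $z^+\in T_s$.

Lemma 2.5 now gives $\|c^+-z^+\|\le\ell^+$, which is (I1). The ball $\mathcal B^+$ has radius $32\ell^+$, so it contains $\mathcal B(c^+,8\ell^+)$. This gives (I2).

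It remains to prove (I3). If $\lambda\le4r_0$, then $\ell^+\le r_0$. Otherwise $\mathcal B^+$ holds at most $0.8m$ points. Let $\phi$ and $\phi^+$ be the contributions of a data point $x$ to $N(c,8\ell)$ and $N(c^+,8\ell^+)$. We use $\ell^+\le\ell/512$ and $\|c^+-c\|\le\lambda+3\ell\le7\ell$.

- If $x\notin\mathcal B(c,8\ell)$, then $\|x-c^+\|\ge\|x-c\|/8$, so $\phi^+\le\phi/64$.
- If $x\in\mathcal B(c,8\ell)\setminus\mathcal B^+$, then $\phi=1$. Also $\|x-c^+\|\ge31\ell^+$, so $\phi^+\le8/31$.
- If $x\in\mathcal B^+$, then $\phi=1\ge\phi^+$.

Summing over the data proves (I3):
$$N(c^+,8\ell^+)\le\tfrac13N(c,8\ell)+\tfrac23\cdot0.8m\le0.9m.$$

**Part 3: Accuracy.** At termination, let $z$ be the minimizer in (I1). By (I2), $z\in T_s$. If $\ell\le r_0$, then $\|\hat\theta-z\|\le r/n$.

Otherwise $N(c,8\ell)\le m\le k$. Each point contributes no more to $N(z,\ell)$ than to $N(c,8\ell)$. This is clear inside $\mathcal B(c,8\ell)$, and outside it follows from $\|x-z\|\ge\frac78\|x-c\|$. Hence $N(z,\ell)\le k$, and $\|\hat\theta-z\|\le\ell\le h_k(z)$.

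Item 2 follows because $z$ and $\theta^\star$ both lie in $T_s$. For item 1, inequality (5) gives $F(z)-\mathrm{OPT}\le s\,\omega_s$. If $\|\hat\theta-z\|\le r/n$, then $F(\hat\theta)-F(z)\le r$, since $F$ is $n$-Lipschitz. If not, Lemma B.1(2) gives $\hat\theta\in T_{3k}$, and (5) gives $F(\hat\theta)-F(z)\le3kH$. In both cases $\hat\theta$ is within $r$ of a point of $T_{3k}$, so Lemma B.3 with $M=6k$ proves item 3.

**Part 4: Computing the minimizers.** In every execution, an update moves $c$ by at most $7\ell$ and divides $\ell$ by at least $512$. So all anchors lie in $\mathcal B(0,8R)$. Up to an additive constant, each objective that we minimize is therefore $F+\frac\mu2\|\cdot-o\|^2$, with
$$\|o\|\le8R,\qquad s_0/\lambda\le\mu\le2Js_0/r_0\le n^2/r.$$
Translating by $o$ and scaling by $\mu$ turns the problem into that of minimizing
$$\Phi(\theta)=\sum_i\|\theta-p_i\|+\tfrac12\|\theta\|^2,\qquad\|p_i\|\le\bar p:=9n^2R/r.$$

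Fix $\zeta\in(0,1)$ and let $A=(2\bar p+1)^2/\zeta$. Consider the weighted median objective in $\mathbb R^{d+1}$,
$$\Psi(\theta,t)=\sum_i\|(\theta-p_i,t)\|+\frac A2\big(\|(\theta,t-A)\|+\|(\theta,t+A)\|\big).$$
It is convex and even in $t$, so $\Psi(\theta,0)\le\Psi(\theta,t)$. The bounds $1+\frac x2-\frac{x^2}8\le\sqrt{1+x}\le1+\frac x2$ for $x\ge0$ give
$$\Phi(\theta)-\frac{\|\theta\|^4}{8A^2}\le\Psi(\theta,0)-A^2\le\Phi(\theta).$$

Suppose $(\theta,t)$ minimizes $\Psi$ up to additive error $\zeta^2/4$. Then
$$\sum_i\|\theta-p_i\|\le\Psi(\theta,0)-A^2\le\min\Phi+\zeta^2/4\le n\bar p+1,$$
so $\|\theta\|\le2\bar p+1$. It follows that $\Phi(\theta)\le\min\Phi+3\zeta^2/8$. By strong convexity, $\theta$ is within $\zeta$ of the minimizer of $\Phi$.

Since $\min\Psi\le A^2+n\bar p$, Fact A.2 reaches this accuracy with $1/\eta=\mathrm{poly}(nR/(r\zeta))$. We keep the best of $O(\log(1/\zeta))$ runs. With probability at least $1-\zeta$, this finds $z_{a,\lambda}$ to within $\zeta/\mu\le\zeta\lambda/s_0$, in time $nd\cdot\mathrm{polylog}(nR/(r\zeta))$.

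**Part 5: The implementation.** Let $\bar L=\log_2(nR/r)+3$. A round needs at most $\bar L+1$ minimizers. If all the solves succeed, each $q(\lambda)$ moves by at most $\zeta$. The mean in line 2 of `Decode` moves by at most $3\zeta/s_0$, which is at most $\zeta\sigma_1$ by (7).

Using Lemma 2.1, we can couple the exact and approximate algorithms round by round. Their outputs differ with probability at most $J(2\bar L+2)\zeta$. Choose $\zeta$ so that this equals $\delta_0$.

The implementation is then $(\varepsilon,\,0.6\delta+(1+e^\varepsilon)\delta_0)$-DP, and hence $(\varepsilon,\delta)$-DP. It fails with probability at most $7J\delta_0+\delta_0\le\beta$. Apart from the solves, a round takes time $O(nK(d+\bar L))+\mathrm{poly}(\bar L)$, which gives the stated running time. $\square$

**Proof of Corollary 3.2.** In each case we bound $\omega_s$ and $H$, and then apply Theorem 3.1. Let $z\in T_s$.

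(1) Let $m=\lceil\gamma n\rceil$, $\Delta=\Delta_{\gamma n}$ and $t=\|z-\theta^\star\|$. We argue as in the growth lemma of [HSU24]. By (5) and the triangle inequality,
$$st\ge F(z)-\mathrm{OPT}\ge m(t-2\Delta)-(n-m)t.$$
Since $2m-n-s\ge(2\gamma-1)n/2$, we get $t\le4\Delta/(2\gamma-1)$. Lemma B.1(1) gives $h_k(z)\le\frac km(\Delta+t)$. Thus
$$\omega_s\le\frac{8\Delta}{2\gamma-1},\qquad H\le\frac{10k\Delta}{(2\gamma-1)n}.$$
The multiplicative bound follows from $\mathrm{OPT}\ge0.2n\Delta_{0.8n}$.

(2) Let $\Delta=\Delta_{0.8n}$ and $z=\theta^\star+tv$, with $t>0$ and $\|v\|=1$. Take vectors $u_i$ at $\theta^\star$ as in (3) that sum to zero. Then
$$F(z)-\mathrm{OPT}=\sum_i\big(\|z-x_i\|-\langle u_i,z-x_i\rangle\big),$$
and every term is nonnegative. If $0<\|x_i-\theta^\star\|\le\Delta$, then
$$\|z-x_i\|^2-\langle u_i,z-x_i\rangle^2=t^2\sin^2\psi_i(v),$$
so the $i$th term is at least $t^2\sin^2\psi_i(v)/(2(\Delta+t))$. Therefore $st\ge\nu nt^2/(2(\Delta+t))$, which gives $t\le4s\Delta/(\nu n)$. Hence $\omega_s\le8s\Delta/(\nu n)$. Part (1) gives $H=O(k\Delta/n)$.

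(3) Let $t=\|z-o\|$. The points outside the cluster have total loss no smaller at $z$ than at $o$. So $st\ge F(z)-F(o)\ge m(t-2\varrho)$. Since $m\ge2s$, we get $t\le4\varrho$. Hence $\omega_s\le8\varrho$, and Lemma B.1(1) gives $H\le5k\varrho/m$. $\square$

## E Proofs for Section 4

Throughout this appendix, $\delta\le n^{-2}$ and $\Lambda=\log(1/\delta)$.

**Proof of Theorem 4.2.** If $d\Lambda\ge(\varepsilon s)^2$, combine Lemma E.1 for $j=s$ with Lemma E.2, and use $\varepsilon s\ge1$.

Otherwise $k=O(s)$. Lemma B.1(2) gives $H\le\omega_{3k}$, and clearly $\omega_s\le\omega_{3k}$. Lemma E.1 for $j=3k$ then proves the claim. $\square$

**Lemma E.1.** For $s\le j\le3k$,
$$\mathcal R_{\rm dist}(X)=\Omega\Big(\frac{\omega_j}{j\varepsilon}\Big),\qquad\mathcal R_{\rm loss}(X)=\Omega\Big(\frac{\omega_j}{j\varepsilon^2}\Big).$$

*Proof.* Assume $\omega_j>0$, and pick $z\in T_j$ with $\|z-\theta^\star\|\ge\omega_j/3$. By Lemma B.3, overwriting $\lceil2j\rceil$ suitable entries by $z$ makes $z$ a median.

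Make these changes in at most $7j\varepsilon$ batches, each of at most $q=\lfloor1/\varepsilon\rfloor$ entries. Choose a median of each intermediate dataset, starting with $\theta^\star$ and ending with $z$. Some two consecutive datasets have chosen medians $y_0,y_1$ at distance $t\ge\omega_j/(21j\varepsilon)$.

Apply Lemma B.3 to each of these two datasets, at its chosen median and with $M=2q$. Since $2q-\sqrt{2q}\ge q/2$, we obtain datasets $Y_0,Y_1$ with
$$F(\theta;Y_i)-F(y_i;Y_i)\ge\tfrac q2\|\theta-y_i\|\quad\text{for all }\theta.$$
They differ from each other in at most $5q$ entries, and from $X$ in at most $7k$. By Lemma B.1(3), their points lie in $\mathcal B(0,2R)$. So both belong to $\mathcal U(X)$.

Suppose an algorithm has distance error below $t/2$, or excess loss below $qt/4$, with probability $0.999$ on both datasets. Then the event $\|\hat\theta-y_0\|<t/2$ has probability at least $0.999$ under $Y_0$ and at most $0.001$ under $Y_1$. Group privacy gives
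$$0.999\le0.001e^5+5qe^5\delta<0.2,$$
a contradiction. $\square$

**Lemma E.2.** If $d\Lambda\ge(\varepsilon s)^2$, then every $z\in T_s$ satisfies
$$\mathcal R_{\rm loss}(X)=\Omega(k\,h_k(z)),\qquad\mathcal R_{\rm dist}(X)=\Omega(h_k(z)).$$

*Proof.* Let $h=h_k(z)$, which we may assume is positive. Put
$$M=\big\lfloor10^{-3}\sqrt{d/\Lambda}\big\rfloor,\qquad q=\lfloor\Lambda/(4\varepsilon)\rfloor,\qquad P=Mq.$$
Since $\varepsilon s\ge C_1\Lambda$, the hypothesis gives $\sqrt{d/\Lambda}\ge10^4$. Hence $8\le P\le k$ and $k=O(P)$.

Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $y_1,\dots,y_M\in\{\pm1\}^d$ with all coordinates independent and $\mathbb E[y_j\mid p]=p$. Let
$$w=\frac1{M\sqrt d}\sum_jy_j.$$
Then $\|w\|^2$ is an average of $d$ independent variables in $[0,1]$, each with mean at least $1/3$. By Hoeffding's inequality, $\|w\|\ge1/2$ with probability at least $1-e^{-d/72}\ge0.999$.

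**Step 1: Planting the vectors near $X$.** Take vectors $u_i$ at $z$ as in (3), with $\|\sum_iu_i\|\le s$. Delete all points within distance $h$ of $z$. There are at most $N(z,h)\le k$ of them. By Lemma B.3, we can delete $8k$ more points so that the remaining $u_i$ have a sum $g$ with
$$\|g\|\le s+k+\sqrt{8k}\le3k.$$
Fill the vacated positions with:

- $q$ copies of $z+hy_j/\sqrt d$, for each $j$;
- $P_0=\lceil P/8\rceil\le P/4$ copies of $z$;
- points $z+hv_l$ in the remaining positions, where the $v_l$ are fixed unit vectors with sum $g$.

The last choice is possible because $d\ge2$ and at least $6k\ge\|g\|$ positions remain.

Call the resulting dataset $X'$, and let $F'=F(\cdot;X')$. By Lemma B.1, $\|z\|\le2R$ and $h\le3Rk/n\le R$. So $X'\in\mathcal U(X)$. Changing one $y_j$ changes only $q$ entries of $X'$.

**Step 2: An accurate output is correlated with $w$.** The points of $X'$ other than the copies of $z$ have total gradient $-Pw$ at $z$. They also satisfy
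$$\sum_x\frac1{\|x-z\|}\le\frac kh+\frac{9k}h=\frac{10k}h.$$
For $x\ne z$, convexity and the AM–GM inequality give
$$0\le\|z+v-x\|-\|z-x\|-\Big\langle\frac{z-x}{\|z-x\|},v\Big\rangle\le\frac{\|v\|^2}{2\|z-x\|}.$$
Summing, we find for all $v$ that
$$P_0\|v\|-P\langle w,v\rangle\ \le\ F'(z+v)-F'(z)\ \le\ P_0\|v\|-P\langle w,v\rangle+\frac{5k}h\|v\|^2.\tag{8}$$

Suppose $\|w\|\ge1/2$. Taking $v$ in the direction of $w$, with length $Ph/(40k)$, shows that
$$F'(z)-\min F'\ge\eta:=\frac{P^2h}{320k}.$$
Let $\hat\theta$ be an output on $X'$. Put $\hat u=(\hat\theta-z)/\|\hat\theta-z\|$, with $\hat u=0$ if $\hat\theta=z$.

- If the excess loss is below $\eta$, then $F'(\hat\theta)<F'(z)$. The left inequality in (8) gives $\langle\hat u,w\rangle\ge1/8$.
- By the same inequality, every median $\theta'$ of $X'$ has $\|\theta'-z\|\ge\eta/P$, and its direction from $z$ has inner product at least $1/8$ with $w$. So if $\|\hat\theta-\theta'\|\le\eta/(32P)$, then (4) gives $\langle\hat u,w\rangle\ge1/16$.

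An algorithm that meets either accuracy bound on $\mathcal U(X)$ with probability $0.999$ therefore has
$$\mathbb E\langle\hat u,w\rangle\ge0.998/16-0.002>0.05.\tag{9}$$

**Step 3: Privacy limits the correlation.** Let $S_j=\langle\hat u,y_j-p\rangle$. As a function of $(y_1,\dots,y_M)$, the vector $\hat u$ is $(\Lambda/4,\delta')$-DP with $\delta'=q\delta^{3/4}$, by group privacy.

Suppose $y_j$ is replaced in the algorithm's input by a fresh copy, while the original $y_j$ is kept in $S_j$. Then Hoeffding's inequality bounds the probability that $S_j>t$ by $e^{-t^2/2}$. For the true input, privacy therefore gives
$$\Pr[S_j>t]\le e^{\Lambda/4-t^2/2}+\delta'.$$
Since $S_j\le2\sqrt d$, integrating yields
$$\mathbb ES_j\le\sqrt\Lambda+\int_{\sqrt\Lambda}^\infty e^{-t^2/4}\,dt+2\sqrt d\,\delta'\le2\sqrt\Lambda+2\sqrt d\,\delta'.$$

Next we derive the usual fingerprinting identity. Fix a coordinate $l$, and let $f(p_l)=\mathbb E[\hat u_l\mid p_l]$, which is a polynomial. Differentiating the likelihood $\prod_j(1+y_{jl}p_l)/2$ gives
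$$\mathbb E\Big[\hat u_l\sum_j(y_{jl}-p_l)\ \Big|\ p_l\Big]=(1-p_l^2)f'(p_l).$$
Integration by parts gives $\mathbb E[(1-p_l^2)f'(p_l)]=2\,\mathbb E[p_lf(p_l)]$. Summing over $l$, we get $\sum_j\mathbb ES_j=2\,\mathbb E\langle\hat u,p\rangle$.

Finally, $M\delta'=P\delta^{3/4}\le n^{-1/2}\le10^{-3}$. Therefore
$$\mathbb E\langle\hat u,w\rangle=\frac1{\sqrt d}\Big(\frac12+\frac1M\Big)\sum_j\mathbb ES_j\le3M\sqrt{\Lambda/d}+3M\delta'\le0.006.$$
This contradicts (9). Hence $\mathcal R_{\rm loss}(X)\ge\eta=\Omega(kh)$ and $\mathcal R_{\rm dist}(X)\ge\eta/(32P)=\Omega(h)$. $\square$
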